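# A Betz-Type Limit for Wind Farms of Arbitrary Layout Under Linear Wake Superposition, With Application to Distributed Power Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maximizing wind farm power over the axial induction factors is a nonconvex problem. Distributed methods reach its stationary points but do not reveal how large the global optimum is. This paper determines that optimum, within sharp universal constants, for every layout in the steady actuator disk model with unrestricted derating and linear superposition of wakes scaled by the local inflow. The optimum lies between 16/27 and 2/3 of the wind power through an effective area, which is the value of a quadratic program. These are the constants of Betz for one disk and of Newman for infinitely many disks in tandem. For linearly expanding Gaussian wakes, the program is convex for every layout, and a parameter-free distributed iteration obtains a fraction $\frac89(1-\varepsilon)$ of the global optimum of an $n$-turbine farm in $O(\varepsilon^{-1}\log n)$ rounds. For arbitrary wake shapes, cooperation improves on the best subset of greedy turbines by a factor of at most 9/4, which is sharp. For Gaussian wakes on a growing convex site, the exact asymptotic maximum power over all layouts and controls is found, and the factor 9/4 is reached in the limit.**

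***Index Terms*—Large wind farms, power optimization, Betz limit, capacity, distributed optimization, price of anarchy.**

## I. Introduction

An isolated actuator disk extracts at most $16/27$ of the wind power through its swept area [1]. This limit tells the designer of a turbine how much remains to be gained. In a wind farm, wakes couple the turbines, and derating some of them can raise the total output. The resulting optimization problem is nonconvex and high-dimensional, so the attainable power is much harder to assess. Existing work mainly follows a numerical or an analytical approach.

Numerical methods handle general layouts. Xu, Chu, Geng and Nian [2] solve the constrained problem by a distributed alternating direction method of multipliers (ADMM) and prove convergence to the set of stationary points. Related methods use primal-dual iterations [3], power measurements [4] or feedback optimization [5]. In [2], the simulated gain over greedy operation rises from about 10% for 36 turbines to about 14.5% for 100 turbines. Stationarity does not show how far such results are from the global optimum, or how far the gain can grow with the farm.

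Analytical methods give limits for special configurations. Newman [6] showed that the optimal power coefficient of disks in tandem tends to $2/3$. Dynamic programming gives the optimal control of such a row and of related cascades [7]–[9]. Momentum and entrainment theories give limits for very large farms after averaging over the layout [10], [11]. For linear wave energy arrays, the optimum is the value of a quadratic program [12], but wind power is cubic in the flow speed. To our knowledge, no sharp two-sided limit has been available for cooperative control of an arbitrary wind farm layout.

This paper obtains such a limit. We use the turbine model of [2] with the linear wake superposition of [13], [14]. The change from the root-sum-square rule of [2] is necessary, because that rule admits no limit of this kind (Remark 1). The contributions, all within this model, are the following.

(a) Each farm is assigned a *capacity* $\mathcal C$, an effective number of independent rotors. With unrestricted derating, its globally optimal power lies between $\mathcal C$ and $\frac98\mathcal C$ times that of one isolated turbine. This holds for all nonnegative wake coefficients, and both constants are sharp.

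(b) For Gaussian wakes, computing $\mathcal C$ is a convex problem at any turbine density. A distributed iteration then approaches a guarantee of $8/9$ of the global optimum at an explicit rate.

(c) The worst-case cost of a minimum induction factor is found exactly when turbines may be shut down. In particular, cooperation gains at most $9/4$ over the best subset of greedy turbines. Against all turbines running greedily, the worst-case gain has order $n^{2/3}$ among farms with a convex capacity problem.

(d) For Gaussian wakes on large convex sites, the maximum power over all layouts is determined asymptotically, with and without cooperation.

Section II states the model. Section III introduces the capacity and the algorithm. Section IV gives the main theorems, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. Wind Farm Power Optimization Problem

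This section describes the power model and the optimal values to be studied.

### A. Power Model

Consider $n$ identical turbines facing a steady wind, numbered in downstream order. Let $\mathcal N_i\subseteq\{1,\dots,i-1\}$ contain the turbines whose wakes reach turbine $i$, and let $\bar{\mathcal N}_i=\{l: i\in\mathcal N_l\}$. The control of turbine $i$ is its axial induction factor $u_i\in[0,1/2]$.

Speeds are measured in units of the free-stream speed $V_\infty$. Powers are measured in units of the Betz power $\frac{16}{27}\cdot\frac12\rho_aAV_\infty^3$, where $\rho_a$ is the air density and $A$ is the rotor area. With $z_+=\max\{z,0\}$, the inflow and power of turbine $i$ are

$$V_i=\Big(1-2\sum_{j\in\mathcal N_i}c_{ji}u_jV_j\Big)_+,\tag{1}$$

$$P_i=\tfrac{27}{4}\,u_i(1-u_i)^2V_i^3.\tag{2}$$

The coefficients $c_{ji}\ge0$ describe wake decay and overlap and do not depend on the controls. With Jensen's top-hat coefficients, (1) is the rule of the Park2 model [14]. Unless stated otherwise, the coefficients are arbitrary.

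We say that the farm has *Gaussian wakes* if $\mathcal N_i=\{1,\dots,i-1\}$ and $c_{ji}=G(p_i-p_j)$, where

$$G(s,r)=\frac{\sigma_0^2}{\sigma^2}\exp\Big(-\frac{r^2}{2\sigma^2}\Big),\qquad \sigma=\sigma_0+\kappa|s|.\tag{3}$$

Here $p_i=(s_i,r_i)$ gives the streamwise and lateral position of turbine $i$, with $s_1\le\dots\le s_n$. The constants $\sigma_0,\kappa>0$ are the initial wake width and its growth rate.

### B. Problem Formulation

The power optimization problem is

$$P^*=\max_{\boldsymbol u\in[0,1/2]^n}P(\boldsymbol u),\qquad P(\boldsymbol u)=\sum_{i=1}^nP_i.\tag{4}$$

For $\underline u\in[0,1/3]$, let $P^*_{\underline u}$ be the maximum under the constraints $u_i\in\{0\}\cup[\underline u,1/3]$. Thus $P^*_{1/3}$ is the power of the best subset of greedy turbines. The power of the greedy policy is $P_g=P(1/3,\dots,1/3)$.

*Remark 1:* The rule in [2] has the form $V_i=1-2(\sum_jc_{ji}^2u_j^2)^{1/2}$. Take $n$ disks in one stream tube, so that $c_{ji}=1$ for $j<i$, and set $u_i=1/(4\sqrt n)$. That rule gives $V_i\ge1/2$ and $P\ge\sqrt n/9$. It therefore draws unbounded power from a fixed frontal area without wake recovery. Our theorems concern (1), which reduces to Newman's model in this configuration.

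## III. Capacity-Based Distributed Power Optimization

This section associates a quadratic program with (4) and turns its feasible points into turbine controls.

### A. The Capacity of a Wind Farm

Let $Z$ be the symmetric matrix with $Z_{ii}=1$, with $Z_{ij}=Z_{ji}=c_{ji}$ for $j\in\mathcal N_i$, and with all other entries zero. Define

$$F(\boldsymbol x)=2\cdot\boldsymbol 1^T\boldsymbol x-\boldsymbol x^TZ\boldsymbol x=\sum_{i=1}^nx_i\Big(2-x_i-2\sum_{j\in\mathcal N_i}c_{ji}x_j\Big),\tag{5}$$

$$\mathcal C=\max_{\boldsymbol x\ge0}F(\boldsymbol x).\tag{6}$$

Since $F(\boldsymbol x)\le\sum_ix_i(2-x_i)$ for $\boldsymbol x\ge0$, the maximum exists and $\mathcal C\le n$. Let $\zeta$ be the largest row sum of $Z$. Taking $\boldsymbol x=\boldsymbol 1/\zeta$ gives

$$\mathcal C\ge n/\zeta.\tag{7}$$

Isolated turbines have $\mathcal C=n$, and disks in one stream tube have $\mathcal C=1$.

*Remark 2:* Formula (6) is the classical capacity of a kernel in potential theory. It is also the maximum diversity of a similarity matrix [15]. The matrix $Z$ records the strength of each wake interaction and discards its direction.

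### B. Distributed Algorithm

Given $\boldsymbol x\ge0$, let each turbine apply the local feedback law

$$u_i=\tfrac13\min\{1,\;x_i/V_i\},\tag{8}$$

with $u_i=0$ if $V_i=0$. In downstream order, (1) and (8) determine a control $\boldsymbol u(\boldsymbol x)\in[0,1/3]^n$. The vector $\boldsymbol x$ is computed by

$$x_i^{k+1}=\frac{x_i^k}{x_i^k+\sum_{j\in\mathcal N_i}c_{ji}x_j^k+\sum_{l\in\bar{\mathcal N}_i}c_{il}x_l^k}.\tag{9}$$

This is the multiplicative update of [16] applied to (6).

**Algorithm 1: Capacity-Based Distributed Power Optimization**

> **Initialization:** $x_i^0=1$.
>
> **For** $k=0,\dots,K-1$:
>
> *Step 1: Communication.* Exchange $x_i^k$ with the turbines in $\mathcal N_i\cup\bar{\mathcal N}_i$.
>
> *Step 2: Update.* Compute $x_i^{k+1}$ by (9).
>
> **Action:** Apply (8) with $x_i=x_i^K$.

## IV. Performance and Implementation of the Proposed Method

This section states the power limit, the convergence rate and the bounds on the gain from cooperation.

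### A. Power Limit

**Theorem 1:** For all coefficients $c_{ji}\ge0$ and all $\boldsymbol x\ge0$, we have $P(\boldsymbol u(\boldsymbol x))\ge F(\boldsymbol x)$. Moreover,

$$\mathcal C\le P^*\le\tfrac98\,\mathcal C,\tag{10}$$

and neither constant in (10) can be improved. The minimum wake loss $n-P^*$ satisfies

$$n-P^*\le n-\mathcal C\le\tfrac98\,(n-P^*).\tag{11}$$

*Proof:* Given in Appendix A. ■

In physical units, with the effective area $A_{\rm eff}=\mathcal CA$, (10) reads

$$\frac{16}{27}\le\frac{\text{globally optimal farm power}}{\frac12\rho_aA_{\rm eff}V_\infty^3}\le\frac23 .$$

Thus the configurations of Betz and Newman are the two extremes among all farms. Inequality (11) is stronger when wake losses are moderate. For example, $\mathcal C=0.8n$ implies $0.8n\le P^*\le0.823n$.

**Corollary 1:** If two farms have the same matrix $Z$ up to relabeling, their optimal powers differ by a factor of at most $9/8$. For Gaussian wakes, this applies to any layout under two opposite wind directions.

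### B. Convergence Analysis

**Assumption 1:** The matrix $Z$ is positive semidefinite.

**Theorem 2:**

(a) Gaussian wakes satisfy Assumption 1 for every layout, and $\zeta\le n$. If a minimum turbine spacing is fixed, then $\zeta=O(\log n)$.

(b) Under Assumption 1, for every $K\ge1$, Algorithm 1 gives

$$P(\boldsymbol u(\boldsymbol x^K))\ge\zeta^{-2/K}\,\mathcal C\ge\tfrac89\,\zeta^{-2/K}P^*.\tag{12}$$

*Proof:* Given in Appendix B. ■

Hence $K\ge2\varepsilon^{-1}\ln\zeta$ rounds give at least $\frac89(1-\varepsilon)P^*$. For Gaussian wakes with a minimum spacing, $O(\varepsilon^{-1}\log\log n)$ rounds suffice.

*Remark 3:* Some assumption on $Z$ is needed in (b). If all $c_{ji}\in\{0,1\}$, then $\mathcal C$ is the independence number of the graph of nonzero couplings [17]. By (10) and [18], approximating $P^*$ within any constant factor is then NP-hard.

### C. Gain From Cooperation

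**Theorem 3:**

(a) For all $c_{ji}\ge0$ and $\underline u\in[0,1/3]$,

$$P^*_{\underline u}\ge(1-\underline u)^2P^*,\tag{13}$$

and the constant is sharp. In particular, $P^*\le\frac94P^*_{1/3}$.

(b) Under Assumption 1, $P^*\le\frac{27}{8}n^{2/3}P_g$. For every $n$, there are coefficients satisfying Assumption 1 with $P^*\ge\frac1{32}n^{2/3}P_g$.

*Proof:* Given in Appendix C. ■

We next let the layout vary as well. Fix a compact convex set $\Omega\subset\mathbb R^2$ of positive area $|\Omega|$. Let $\Pi_{\underline u}(L)$ be the supremum of $P^*_{\underline u}$ over all finite layouts in the dilated site $L\Omega$, with no restriction on number or spacing.

**Theorem 4:** For Gaussian wakes and fixed $\underline u\in[0,1/3]$, as $L\to\infty$,

$$\Pi_{\underline u}(L)\sim(1-\underline u)^2\Lambda(L),\qquad \Lambda(L)=\frac{\kappa\,|\Omega|L^2}{2\sqrt{2\pi}\,\sigma_0^2\ln L}.\tag{14}$$

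The layout formed by the points of any fixed planar lattice in $L\Omega$ also has $P^*_{\underline u}\sim(1-\underline u)^2\Lambda(L)$.

*Proof:* Given in Appendix D. ■

In this limit, every lattice with cooperative control is asymptotically optimal, while the best greedy layout yields $4/9$ of that power. Layout design therefore cannot replace cooperation in this model. The model lets wakes expand indefinitely, so (14) should not be read as a numerical forecast for existing sites.

### D. Implementation

(a) Each turbine broadcasts one number per round, and (9) has no tuning parameter. Theorem 2 counts rounds rather than messages. For untruncated Gaussian wakes, all pairs of turbines are coupled.

(b) The control (8) need not be stationary for (4), and on some farms it is slightly worse than the greedy policy. It can initialize a local method such as that of [2]. Keeping the best control found preserves (12).

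(c) The upper bounds on $P^*$ remain valid under any additional control constraints. The lower bounds require that turbines can be derated freely or, in (13), shut down.

## V. Analytical Examples

Three examples illustrate the bounds. The last two establish the sharpness claims.

### A. Two Turbines

Let $c_{12}=c\le1$. Then (6) is solved by $x_1=x_2=1/(1+c)$, and $P^*$ is the maximum of $\frac{27}{4}u(1-u)^2+(1-2cu)^3$ over $u\in[0,1/2]$. Table I compares the resulting values.

TABLE I. Power of a Two-Turbine Farm

| $c$ | $P_g$ | $\mathcal C$ | Control (8) | $P^*$ | Upper bound from (11) |
|---|---|---|---|---|---|
| 0.25 | 1.579 | 1.600 | 1.616 | 1.620 | 1.644 |
| 0.5 | 1.296 | 1.333 | 1.370 | 1.378 | 1.407 |
| 1 | 1.037 | 1.000 | 1.063 | 1.080 | 1.111 |

### B. Equally Coupled Turbines

Let $c_{ji}=c\in(0,1]$ for all $j<i$. Then $V_{i+1}=(1-2cu_i)V_i$, which we also use to define $V_{n+1}$.

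For $c=1$, we have $\mathcal C=1$. The tandem control $u_i=1/(2n+3-2i)$ of [6], [7] gives

$$P=\frac{9n(n+1)}{2(2n+1)^2}\longrightarrow\frac98 .$$

So the upper constant in (10) is sharp. A single turbine attains the lower constant.

For $c<1$, a constant control $u>0$ gives, as $n\to\infty$,

$$P\to\frac{27u(1-u)^2}{4\,(1-(1-2cu)^3)}\ge\frac{9(1-u)^2}{8c}.$$

Letting $u\to0$ shows that $\liminf_nP^*\ge9/(8c)$. On the other hand, every control satisfies $V_i^3-V_{i+1}^3\ge6c(1-c)^2u_iV_i^3$. Summing over $i$ gives

$$P^*_{\underline u}\le\frac{9(1-\underline u)^2}{8c(1-c)^2}.$$

Letting $c\to0$ shows that (13) is sharp.

### C. A Row With Slow Wake Recovery

Let $c_{ji}=q^{i-j}$ for $j<i$, with $q=1-n^{-1/3}$. The matrix $Z=(q^{|i-j|})$ is positive semidefinite and $\zeta\le2/(1-q)$. By (7) and (10), $P^*\ge n^{2/3}/2$.

Under the greedy policy, $V_{i+1}=1-q+qV_i/3$, so $V_i\le3^{1-i}+\frac32n^{-1/3}$. Minkowski's inequality gives

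$$P_g\le\big((27/26)^{1/3}+3/2\big)^3<16 .$$

Therefore $P^*/P_g\ge n^{2/3}/32$.

## VI. Conclusion

Under linear wake superposition and unrestricted derating, the globally optimal power of any wind farm is determined by its capacity within the sharp factor $9/8$. For Gaussian wakes, the capacity can be computed by a convex distributed iteration, which gives a global performance guarantee for every layout. Cooperation improves on the best greedy subset by at most $9/4$, and this factor is approached on large sites with Gaussian wakes.

The analysis assumes steady wind, ideal disks below rated power and control-independent wake coefficients. It does not cover root-sum-square superposition, yaw control, blockage or a boundary layer of finite depth. Extending the capacity to the last three effects and comparing it with flow simulations are natural next steps.

## Appendix A: Proof of Theorem 1

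For any control, put $y_i=u_iV_i$ and $d_i=1-V_i+y_i\in[0,1]$. Then

$$P_i=\tfrac{27}{4}y_i(V_i-y_i)^2=\tfrac{27}{4}y_i(1-d_i)^2.\tag{15}$$

If $y_i>0$, then $V_i>0$, and so $1-V_i=2\sum_{j\in\mathcal N_i}c_{ji}y_j$. We first prove three lemmas.

**Lemma 1:** For $x,V\ge0$, let $Q(x,V)=x(3V-x)^2/4$ if $V\ge x$, and $Q(x,V)=V^3$ if $V\le x$. Then $Q$ is convex and nondecreasing in $V$, and

$$Q(x,V)\ge x(3V-x-1).\tag{16}$$

*Proof:* Both pieces are convex and nondecreasing on their domains. Their values and derivatives agree at $V=x$. For $V\ge x$, (16) follows from $z^2/4\ge z-1$. For $V\le x$,

$$x(3V-x-1)\le\tfrac14(3V-1)_+^2\le V^3,$$

because $4V^3-(3V-1)^2=(V-1)^2(4V-1)$. ■

**Lemma 2:** For $\lambda>0$, define

$$h_\lambda(y,V)=\max_{0\le x\le\lambda y}x\big(2-\lambda(1-V)-x\big).$$

Every control satisfies $\sum_ih_\lambda(y_i,V_i)\le\mathcal C$.

*Proof:* Let $x_i$ attain the $i$th maximum. If $x_i>0$, then $y_i>0$ and

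$$2\sum_{j\in\mathcal N_i}c_{ji}x_j\le2\lambda\sum_{j\in\mathcal N_i}c_{ji}y_j=\lambda(1-V_i).$$

Thus $h_\lambda(y_i,V_i)$ is at most the $i$th term of (5). This also holds if $x_i=0$. Summing gives the claim. ■

**Lemma 3:** For $0\le V\le1$ and $0\le y\le V/2$,

$$D:=\tfrac{27}{4}y(V-y)^2-\tfrac34h_3(y,V)-\tfrac5{36}h_4(y,V)\le\tfrac19 .$$

*Proof:* Put $w=V-2y$. Then $\partial_yh_\lambda=\lambda^2(w-1+2/\lambda)_+$, so

$$\partial_yD=\tfrac{27}{4}(w^2-y^2)-\tfrac{27}{4}(w-\tfrac13)_+-\tfrac{20}{9}(w-\tfrac12)_+ .$$

Suppose $z=w-\frac13\ge0$. Since $y\le(1-w)/2$, we have $w^2-y^2\ge z+\frac34z^2$. Using also $z^2\ge\frac23(z-\frac16)_+$, we obtain

$$\partial_yD\ge\tfrac{81}{16}z^2-\tfrac{20}{9}(z-\tfrac16)_+\ge0 .$$

By increasing $y$, we may therefore assume $w\le1/3$. The constraints $x\le\lambda y$ in $h_3$ and $h_4$ are then redundant, and

$$D\le V^3-\tfrac3{16}(3V-1)_+^2-\tfrac5{36}(2V-1)_+^2 .$$

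On $[0,\frac13]$, $[\frac13,\frac12]$ and $[\frac12,1]$, the derivative of the right side is respectively

$$3V^2,\qquad 3V^2-\tfrac{27}8V+\tfrac98,\qquad 3V^2-\tfrac{323}{72}V+\tfrac{121}{72}.$$

The last two have negative discriminants. The maximum is thus at $V=1$, where the value is $1/9$. ■

*Proof of Theorem 1:* Under (8), $y_i\le x_i/3$ and $P_i=Q(x_i,V_i)$. By (1), $3V_i\ge3-2\sum_jc_{ji}x_j$. Summing (16) gives $P(\boldsymbol u(\boldsymbol x))\ge F(\boldsymbol x)$, and hence $P^*\ge\mathcal C$.

For the upper bound, we integrate over level sets, in the spirit of the capacitary inequalities in [19]. Take any control and $t\in(0,1]$, and set $\lambda=2/t$. The choices $x=0$ and $x=\lambda y_i$ show that $h_\lambda(y_i,V_i)\ge\lambda^2y_i(t-d_i)_+$. By Lemma 2,

$$\sum_iy_i(t-d_i)_+\le\frac{t^2}{4}\,\mathcal C .$$

Since $(1-d_i)^2=2\int_0^1(t-d_i)_+\,dt$, (15) gives

$$P\le\frac{27}{2}\int_0^1\frac{t^2}{4}\,\mathcal C\,dt=\frac98\,\mathcal C .$$

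This proves (10), whose sharpness was shown in Section V-B. Finally, summing Lemma 3 over the turbines and applying Lemma 2 gives $P\le\frac89\mathcal C+\frac n9$, which yields (11). ■

## Appendix B: Proof of Theorem 2

(a) The kernel (3) belongs to a known class of covariance functions [20]. We give the Fourier argument because Appendix D uses it. Replace $(s,r)$ by $(\kappa s/\sigma_0,\,r/\sigma_0)$, so that $\sigma_0=\kappa=1$. Then

$$G(s,r)=\frac1{\sqrt{2\pi}}\int f_\eta(s)e^{\mathrm i\eta r}d\eta,\qquad f_\eta(s)=\frac{e^{-\eta^2/2}\,e^{-\eta^2|s|}\,e^{-\eta^2s^2/2}}{1+|s|}.$$

Each factor of $f_\eta$ is positive definite in $s$, including $(1+|s|)^{-1}=\int_0^\infty e^{-t}e^{-t|s|}dt$. For $\eta\ne0$, the function $f_\eta$ is also integrable, so

$$\hat G(\omega,\eta):=2\sqrt{2\pi}\int_0^\infty f_\eta(s)\cos(\omega s)\,ds\ge0.\tag{17}$$

Write $\xi=(\omega,\eta)$ and $\hat x(\xi)=\sum_jx_je^{-\mathrm i\xi\cdot p_j}$. Fourier inversion and $G(0)=1$ give

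$$\boldsymbol x^TZ\boldsymbol x=(2\pi)^{-2}\int\hat G\,|\hat x|^2d\xi\ge0.\tag{18}$$

Since $G\le1$, we have $\zeta\le n$. Also $G(p)=O((1+|p|)^{-2})$. With a minimum spacing, the $l$th nearest neighbor of a turbine is at distance at least a constant times $\sqrt l$. Hence $\zeta=O(\sum_{l\le n}1/l)=O(\log n)$.

(b) Put $\phi_i^k=(Z\boldsymbol x^k)_i$ and $M_k=\sum_ix_i^k$. Then $x_i^{k+1}=x_i^k/\phi_i^k\in(0,1]$. Because $Z$ is symmetric with nonnegative entries,

$$(\boldsymbol x^{k+1})^TZ\boldsymbol x^{k+1}\le\sum_{i,j}Z_{ij}x_i^kx_j^k\,\frac{(\phi_i^k)^{-2}+(\phi_j^k)^{-2}}2=M_{k+1}.\tag{19}$$

Together with $1/\phi\ge2-\phi$, this gives

$$M_k\le F(\boldsymbol x^k)\le M_{k+1},\qquad k\ge1.\tag{20}$$

We now use a logarithmic potential, as is customary for multiplicative methods [21]. Let $\boldsymbol x^*$ solve (6). Optimality under scaling gives $\boldsymbol 1^T\boldsymbol x^*=\boldsymbol x^{*T}Z\boldsymbol x^*=\mathcal C$. For $k\ge1$, Jensen's inequality, the Cauchy–Schwarz inequality for $Z$, and (19) give

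$$\sum_i\frac{x_i^*}{\mathcal C}\ln\frac{x_i^k}{x_i^{k+1}}\le\ln\frac{\boldsymbol x^{*T}Z\boldsymbol x^k}{\mathcal C}\le\frac12\ln\frac{M_k}{\mathcal C}.$$

Sum over $k=1,\dots,K$, and use $x_i^1\ge1/\zeta$, $x_i^{K+1}\le1$ and $M_k\le M_K$. The result is $-\ln\zeta\le\frac K2\ln(M_K/\mathcal C)$. Now (20) and Theorem 1 imply (12). ■

## Appendix C: Proof of Theorem 3

(a) Let $\boldsymbol u^\circ$ solve (4), with associated values $y_i^\circ,V_i^\circ,P_i^\circ$, and put $x_i=3y_i^\circ$. We construct a random control in downstream order. Turbine $i$ computes the value $\bar u_i$ given by (8) from its realized inflow $V_i$. If $\bar u_i\ge\underline u$, it sets $u_i=\bar u_i$. Otherwise it sets $u_i=\underline u$ with probability $\bar u_i/\underline u$, and $u_i=0$ with the remaining probability.

Conditionally on the upstream choices, $u_i$ has mean $\bar u_i$, and $P_i$ has mean at least $(1-\underline u)^2Q(x_i,V_i)$. Thus $\mathbb Ey_i\le y_i^\circ$ for every $i$, and (1) gives $\mathbb EV_i\ge V_i^\circ$. By Lemma 1 and Jensen's inequality,

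$$\mathbb EQ(x_i,V_i)\ge Q(x_i,V_i^\circ)\ge P_i^\circ .$$

The last step is an equality if $u_i^\circ\le1/3$, and otherwise follows from $P_i^\circ\le(V_i^\circ)^3$. Hence some realization has power at least $(1-\underline u)^2P^*$. Sharpness was shown in Section V-B.

(b) Let $\boldsymbol V$ be the vector of greedy inflows. By (1), $\sum_jc_{ji}V_j\ge\frac32(1-V_i)$, with equality if $V_i>0$. Therefore $Z\boldsymbol V\ge\boldsymbol 1$ and $\boldsymbol V^TZ\boldsymbol V=\sum_i(3V_i-2V_i^2)$. For $\boldsymbol x\ge0$, Assumption 1 and Hölder's inequality give

$$F(\boldsymbol x)\le2\boldsymbol x^TZ\boldsymbol V-\boldsymbol x^TZ\boldsymbol x\le\boldsymbol V^TZ\boldsymbol V\le3\sum_iV_i\le3n^{2/3}P_g^{1/3}.$$

Since $V_1=1$, we have $P_g\ge1$, and the upper bound follows from (10). Section V-C gives the lower bound. ■

## Appendix D: Proof of Theorem 4

Rescale as in Appendix B. This multiplies areas by $\kappa/\sigma_0^2$, so we may assume $\sigma_0=\kappa=1$.

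*Lower bound.* A lattice of density $\varrho$ has $n\sim\varrho|\Omega|L^2$ points in $L\Omega$. We have $\int G(s,r)\,dr=\sqrt{2\pi}/(1+|s|)$. The function $G$ is Lipschitz, with $|\nabla G(p)|=O((1+|p|)^{-3})$ almost everywhere. Comparing lattice sums with integrals therefore gives

$$\zeta\le2\sqrt{2\pi}\,\varrho\ln L+O(1).$$

By (7), (10) and (13), this layout has $P^*_{\underline u}\ge(1-o(1))(1-\underline u)^2\Lambda(L)$.

*Upper bound.* We retain only long-range wakes and show that they act almost symmetrically. Fix $\varepsilon\in(0,1/4)$, let $L$ be large, and set

$$R=L^\varepsilon,\qquad R'=L^{1-\varepsilon},\qquad \ell=L^{1-\varepsilon/2}.$$

Constants in $\lesssim$ may depend on $\varepsilon$ but not on $L$. These constants and all $o(1)$ terms are uniform over layouts and controls.

Take any layout in $L\Omega$ and any control with $u_i\in\{0\}\cup[\underline u,1/3]$. Discard the turbines with $y_i=0$, which changes no power, and put $Y=\sum_iy_i$. Then

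$$\boldsymbol y^TZ\boldsymbol y=\sum_iy_id_i\le Y.\tag{21}$$

*Step 1: Clustering at scale $R$ is small.* Let $\beta(s,r)=e^{-|s|-|r|}/4$, whose Fourier transform is $B(\xi)=(1+\omega^2)^{-1}(1+\eta^2)^{-1}$. Define

$$\|\boldsymbol x\|_R^2=\sum_{i,j}\frac{x_ix_j}{R^2}\,\beta\Big(\frac{p_i-p_j}R\Big)=(2\pi)^{-2}\int B(R\xi)|\hat x|^2d\xi .$$

Since $\beta\ge0$, the bounds $|x_i|\le\lambda y_i$ imply $\|\boldsymbol x\|_R\le\lambda\|\boldsymbol y\|_R$.

The inverse Fourier transform of $(1-|\omega|)_+^2$ is

$$\psi(s)=\frac{2(s-\sin s)}{\pi s^3}\gtrsim\frac1{1+s^2}.$$

Thus $\beta(s,r)\lesssim\psi(s)\psi(r)$. As $\boldsymbol y\ge0$, it follows that

$$\|\boldsymbol y\|_R^2\lesssim\int_{|\omega|,|\eta|\le1/R}|\hat y|^2d\xi .$$

Consider the integral in (17) for $0<|\omega|,|\eta|\le1/R$. The interval $[0,R]$ contributes at least $\frac12e^{-2}\ln R$. The integrand remains nonnegative up to $s_0=\pi/(2|\omega|)$. Since $f_\eta$ decreases, the remaining integral is at least $-2f_\eta(s_0)/|\omega|\ge-4/\pi$, by the second mean value theorem. So $\hat G\gtrsim\ln R$ almost everywhere on this square. By (18) and (21),

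$$\|\boldsymbol y\|_R^2\lesssim Y/\ln R=o(1)\,Y.\tag{22}$$

*Step 2: A long-range kernel.* Fix a smooth $\chi\ge0$ supported in $(1,2)$ with $\int\chi(s)\,ds/s=1$. Define

$$\varphi(s,r)=2s^{-2}e^{-r^2/(2s^2)}\chi(s),\qquad H(p)=(1+1/R)^{-2}\int_R^{R'}t^{-2}\varphi(p/t)\,\frac{dt}t .$$

Both are Schwartz functions. The function $H$ vanishes for $s\le R$ and satisfies $0\le H\le2G$. Its mass is

$$m=\int H\sim2\sqrt{2\pi}\,(1-2\varepsilon)\ln L .$$

Put $a_i=\sum_jH(p_i-p_j)y_j$ and $b_i=\sum_jH(p_j-p_i)y_j$. By (1), $0<V_i\le1-a_i$.

Since $\hat\varphi$ is a Schwartz function and $\hat\varphi(0)>0$,

$$|\operatorname{Im}\hat\varphi(\xi)|+(-\operatorname{Re}\hat\varphi(\xi))_+\lesssim\min\{|\xi|,|\xi|^{-4}\}.$$

Replacing $\xi$ by $t\xi$ and integrating against $dt/t$ gives

$$|\operatorname{Im}\hat H(\xi)|+(-\operatorname{Re}\hat H(\xi))_+\lesssim\min\{1,(R|\xi|)^{-4}\}\lesssim B(R\xi).\tag{23}$$

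Let $z_i=y_i\operatorname{sign}(a_i-b_i)$. The kernel $H(p)-H(-p)$ has Fourier transform $2\mathrm i\operatorname{Im}\hat H$. Hence (22), (23) and the Cauchy–Schwarz inequality yield

$$\sum_iy_i|a_i-b_i|=\sum_iz_i(a_i-b_i)\lesssim\|\boldsymbol z\|_R\|\boldsymbol y\|_R=o(1)\,Y.\tag{24}$$

*Step 3: A lower bound for the long-range energy.* Fix a smooth probability density $g$ supported in the unit disk. We claim that, for a constant $C_\varepsilon$,

$$\operatorname{Re}\hat H(\xi)\ge(1-\varepsilon)\,m\,|\hat g(\ell\xi)|^2-C_\varepsilon B(R\xi).\tag{25}$$

Choose $\xi_0>0$ such that $\operatorname{Re}\hat\varphi(\xi)\ge(1-\varepsilon)\hat\varphi(0)$ for $|\xi|\le\xi_0$. If $|\xi|\le\xi_0/R'$, then $\operatorname{Re}\hat H\ge(1-\varepsilon)m$, and (25) holds. Otherwise $\ell|\xi|\ge\xi_0L^{\varepsilon/2}\ge m\ge1$ for large $L$. In that case

$$m|\hat g(\ell\xi)|^2\lesssim m(\ell|\xi|)^{-5}\le(\ell|\xi|)^{-4}\lesssim B(R\xi),$$

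and (25) follows from (23).

Let $0\le x_i\le7y_i$ and $X=\sum_ix_i$. The function $\sum_ix_i\ell^{-2}g((p-p_i)/\ell)$ has integral $X$. It is supported in the $\ell$-neighborhood $\Omega^+$ of $L\Omega$, so its squared $L^2$ norm is at least $X^2/|\Omega^+|$. By (22), (25) and Plancherel's theorem,

$$\sum_{i,j}H(p_i-p_j)x_ix_j\ge\frac{X^2}{\Lambda'}-o(1)\,Y,\tag{26}$$

where

$$\Lambda'=\frac{|\Omega^+|}{(1-\varepsilon)m}\sim\frac{\Lambda(L)}{(1-\varepsilon)(1-2\varepsilon)}.$$

*Step 4: Conclusion.* Choose $x_i=\theta_iy_i$ with $\theta_i=1/\max\{a_i,1/7\}\in[1,7]$. Then $Y\le X$ and $\theta_i^2a_i\le\theta_i$. Using $\theta_i\theta_j\le(\theta_i^2+\theta_j^2)/2$ and (24),

$$\sum_{i,j}H(p_i-p_j)x_ix_j\le\sum_i\theta_i^2y_i\,\frac{a_i+b_i}2\le X+o(1)\,Y .$$

Comparison with (26) gives $X\le(1+o(1))\Lambda'$.

For $a\in[0,1]$, we have $\frac{27}4a(1-a)^2\le1$ and $\frac{27}4(1-a)^2\le7$. Hence $\frac{27}4V_i^2\le\frac{27}4(1-a_i)^2\le\theta_i$. Every remaining turbine has $u_i\ge\underline u$, so

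$$P=\tfrac{27}4\sum_i(1-u_i)^2y_iV_i^2\le(1-\underline u)^2X\le(1+o(1))(1-\underline u)^2\Lambda' .$$

Letting $L\to\infty$ and then $\varepsilon\to0$ completes the proof. ■
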